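\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ltwo}{\mathcal{L}_{L2}}
\newcommand{\Lnuc}{\mathcal{L}_{*}}
\newcommand{\Mr}{\mathcal{M}_r}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{One inequality links weight decay to the nuclear norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay on two matrices that enter a model through their product acts as a nuclear norm penalty on that product. Kobayashi, Akram and von Oswald made this precise: $(A,B)$ is a local minimum of $L(AB^\top)+\frac{\lambda}{2}(\|A\|^2+\|B\|^2)$ exactly when $A^\top A=B^\top B$ and $AB^\top$ is a rank-constrained local minimum of $L(W)+\lambda\|W\|_*$. Their proof combines a normal form for the factors with a compactness argument on singular vectors. We replace both steps by one inequality, proved by expanding a square. The resulting proof is self-contained, treats all ranks at once, gives an explicit neighborhood, and assumes nothing about $L$. Applied to the transposed factors, the same inequality yields their second theorem, on the exponential merging of the two losses under gradient flow, with twice the rate and without their boundedness hypothesis.
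\end{abstract}

\section{Introduction}

What a regularizer does to a model depends on how the model is parametrized. Attention layers \citep{vaswani} are a prominent example. An attention head sees its key and query matrices only through $W_K^\top W_Q$, and its projection and value matrices only through $PW_V$, whereas weight decay penalizes each of the four matrices separately. For either pair, the training objective has the form
\[
L(AB^\top)+\frac{\lambda}{2}\big(\|A\|^2+\|B\|^2\big).
\]
The main theorem of Kobayashi, Akram and von Oswald \citep[Theorem~3.3]{kobayashi} identifies the local minima of this objective. They are the \emph{balanced} factorizations, those with $A^\top A=B^\top B$, of the local minima of $L(W)+\lambda\|W\|_*$ under the rank constraint imposed by the factors.

The difficulty lies in one step. Given a balanced pair $(A,B)$ and a competitor $W'$ close to $AB^\top$, we must find a factorization of $W'$ that has minimal norm and is also close to $(A,B)$. The singular value decomposition (SVD) of $W'$ provides minimal norm. It does not provide closeness, because singular vectors can jump at repeated or vanishing singular values. We show that there is no need to follow the singular vectors: after one rotation of the factors, closeness can be read off the expansion of $\|AB^\top-W'\|^2$.

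This note makes two contributions:
\begin{itemize}
\item We give a short proof of the equivalence of local minima (Theorem~\ref{th:main}), for all dimensions and every real-valued loss. Its central step is the single display \eqref{eq:key}.
\item We deduce from the same step that the two losses merge exponentially fast along every gradient flow trajectory, bounded or not (Theorem~\ref{th:flow}).
\end{itemize}

\section{Related Work}

At the level of global minima, the equivalence follows from the variational formula for the nuclear norm, long used in matrix completion \citep{srebro}. For local minima, Wang and Jacot \citep[Theorem~3.1]{wang} treat linear networks of any depth, with layers wide enough that no rank constraint arises. The closest work is \citep{kobayashi}, which allows a bottleneck. The proof there first puts a balanced pair in a normal form relative to an arbitrary SVD of its product, using commutation relations and block decompositions. It then takes a sequence of better competitors, uses continuity of singular values and compactness of the orthogonal group to extract convergent SVDs, and applies the normal form to the limit. We keep the easy implication as in \citep{kobayashi}, and need neither the normal form nor the limit.

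A second line of work studies when a parametrization preserves local minima. Burer and Monteiro \citep[Proposition~2.3]{burer} consider $X\mapsto XX^\top$. Levin, Kileel and Boumal \citep[Theorem~2.3 and Proposition~2.8]{levin} show that openness is the relevant property and determine where $(A,B)\mapsto AB^\top$ has it. Kolb et al.\ \citep{kolb} study Hadamard parametrizations of sparse penalties. Openness of the product map is not by itself enough here, since the nearby factors must also have minimal norm.

Our method comes from low-rank matrix recovery, where it is standard to align two factorizations by a rotation \citep{tu}. In the symmetric case, Ge, Jin and Zheng \citep[Lemma~6]{ge} bound the aligned difference of the factors by the difference of the products; see also \citep[Section~4.3]{tian}. Li, Zhu and Tang \citep[Lemma~2]{li} compare the symmetric and asymmetric cases for balanced pairs, and McRae \citep[Lemma~2.3]{mcrae} proves a related estimate with the alignment that we use. The inequality of Proposition~\ref{prop:align} can be obtained by chaining the lemmas of \citep{ge} and \citep{li}, so we do not claim it as new. What we add is a direct computation with $r\times r$ matrices in place of those two lemmas, and the observation that this inequality carries both theorems of \citep{kobayashi}.

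Finally, balancedness itself is well understood. It holds at stationary points \citep{li,wang,kobayashi}, and deriving it by moving along a symmetry of the product, as we do, is the first-variation step of Kempf--Ness theory; see Lindsey and Menon \citep{lindsey}. The matrix $A^\top A-B^\top B$ is conserved by unregularized gradient flow \citep{arora,du} and decays exponentially under weight decay \citep{wang,kobayashi}. We include the short proofs of everything we use from these works.

\section{Theoretical results}

\subsection{Preliminaries}

Throughout, $A\in\R^{m\times r}$ and $B\in\R^{n\times r}$ for arbitrary positive integers $m,n,r$, and $\Mr$ is the set of $m\times n$ matrices of rank at most $r$. We write $\langle X,Y\rangle=\Tr(X^\top Y)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. Let
\[
R(A,B)=\tfrac12\big(\|A\|^2+\|B\|^2\big).
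\]
\emph{Rotating} a pair means replacing $(A,B)$ by $(AO,BO)$ with $O$ orthogonal. This preserves the product $AB^\top$, the value of $R$, and balancedness.

\subsubsection{Nuclear norm of a factorized matrix}

Let $W\in\Mr$ have compact SVD $USV^\top$. Its \emph{SVD factors} are $U\sqrt S$ and $V\sqrt S$, padded with zero columns to width $r$. They are balanced, their product is $W$, and they satisfy $R=\Tr S=\|W\|_*$. No factorization $W=AB^\top$ does better, since
\begin{equation}\label{eq:upper}
\|W\|_*=\langle U^\top A,V^\top B\rangle\le\|A\|\,\|B\|\le R(A,B).
\end{equation}

\subsubsection{The two losses}

Fix $\lambda>0$ and any function $L:\R^{m\times n}\to\R$, and set
\[
\Ltwo(A,B)=L(AB^\top)+\lambda R(A,B),\qquad \Lnuc(W)=L(W)+\lambda\|W\|_*.
\]
Losses that depend on further parameters are covered in Appendix~\ref{app:variants}.

\subsection{Equivalence of local minima}

We first state the inequality on which everything rests: balanced pairs with close products are close up to rotation. The proofs are collected in Appendix~\ref{app:proofs}.

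\begin{proposition}\label{prop:align}
Let $(A,B)$ and $(C,D)$ be balanced pairs in $\R^{m\times r}\times\R^{n\times r}$. There is an orthogonal $r\times r$ matrix $O$ such that
\[
\|A-CO\|^2+\|B-DO\|^2\le\sqrt{8r}\,\|AB^\top-CD^\top\|.
\]
\end{proposition}

Take for $(C,D)$ the SVD factors of a matrix $W'$, and put $(A',B')=(CO,DO)$. We find that for every balanced $(A,B)$ and every $W'\in\Mr$ there is a pair $(A',B')$ with
\begin{equation}\label{eq:lift}
\Ltwo(A',B')=\Lnuc(W'),\qquad \|A-A'\|^2+\|B-B'\|^2\le\sqrt{8r}\,\|AB^\top-W'\|.
\end{equation}
The next lemma lets us apply \eqref{eq:lift} at local minima.

\begin{lemma}\label{lem:balanced}
Every local minimum of $\Ltwo$ is balanced.
\end{lemma}

Together, these statements give the main theorem of \citep{kobayashi}, without its differentiability and bottleneck assumptions.

\begin{theorem}\label{th:main}
A pair $(A,B)$ is a local minimum of $\Ltwo$ if and only if it is balanced and $W=AB^\top$ is a local minimum of $\Lnuc$ on $\Mr$.
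\end{theorem}

The proof is quantitative. If $(A,B)$ minimizes $\Ltwo$ within Euclidean distance $\rho$, then $W$ minimizes $\Lnuc$ on $\Mr$ within distance $\rho^2/\sqrt{8r}$, whatever the rank and the singular values of $W$.

\subsection{Dynamics under gradient flow}

Now let $L$ be differentiable, fix a time constant $\tau>0$, and write $G=\nabla L(AB^\top)$. The gradient flow of $\Ltwo$ is
\begin{equation}\label{eq:flow}
\tau\dot A=-GB-\lambda A,\qquad \tau\dot B=-G^\top A-\lambda B.
\end{equation}
Along the flow, $(A,B)$ need not be balanced. However, the pairs $(A^\top,A^\top)$ and $(B^\top,B^\top)$ always are, and their products differ by $Q=A^\top A-B^\top B$. Applying Proposition~\ref{prop:align} to them leads to the following result.

\begin{theorem}\label{th:flow}
Let $d=\max(m,n)$. Every solution of \eqref{eq:flow} satisfies, at all times $t\ge0$ for which it is defined,
\[
0\le\Ltwo(A,B)-\Lnuc(AB^\top)\le\lambda\sqrt{d/2}\;\|Q(0)\|\,e^{-2\lambda t/\tau}.
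\]
\end{theorem}

This contains \citep[Theorem~3.4]{kobayashi}, which assumes that $A$ and $B$ stay bounded and whose proof gives the decay $e^{-\lambda t/\tau}$. The exponent above cannot be improved: for $L=0$ and $B(0)=0$, the difference of the losses equals $\frac\lambda2\|A(0)\|^2e^{-2\lambda t/\tau}$.

\section{Discussion}

The static and the dynamic link between weight decay and the nuclear norm both come from Proposition~\ref{prop:align}. With equal products, it shows that the two penalties agree on balanced pairs. With nearby products, it transfers local minimality. With transposed factors, it bounds the difference of the penalties by the imbalance. In \citep{kobayashi} these are three separate arguments, based respectively on the normal form, on compactness, and on the Powers--St{\o}rmer inequality.

No singular value appears in the estimate, so the rank-deficient solutions that weight decay favors need no separate treatment. The computation is specific to two factors, and we make no claim about the deeper networks of \citep{wang}.

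\appendix

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:align}}

\begin{proof}
Let $K=A^\top C+B^\top D$, with full SVD $K=U\Sigma V^\top$. Rotating $(C,D)$ by $O=VU^\top$ turns $K$ into $U\Sigma U^\top$. We may therefore assume that $K$ is symmetric positive semidefinite, and prove the bound with $O=I$. Put $M=A^\top A=B^\top B$, $N=C^\top C=D^\top D$, and
\[
E=\tfrac12(A-C)^\top(A-C)+\tfrac12(B-D)^\top(B-D)=M+N-K.
\]
Expanding the square and using cyclicity of the trace,
\begin{equation}\label{eq:key}
\begin{aligned}
2\|AB^\top-CD^\top\|^2&=2\|M\|^2+2\|N\|^2-4\langle A^\top C,B^\top D\rangle\\
&\ge\|M+N\|^2-\|K\|^2=\|E\|^2+2\langle E,K\rangle\ge\|E\|^2.
\end{aligned}
\end{equation}
The first inequality discards $\|M-N\|^2+\|A^\top C-B^\top D\|^2$. The second holds because $E$ and $K$ are positive semidefinite. Hence
\[
\|A-C\|^2+\|B-D\|^2=2\Tr E\le2\sqrt r\,\|E\|\le\sqrt{8r}\,\|AB^\top-CD^\top\|.\qedhere
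\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balanced}}

\begin{proof}
The matrix $Q=A^\top A-B^\top B$ is symmetric, so the product is constant along the curve $s\mapsto(Ae^{sQ},Be^{-sQ})$. The derivative of $\Ltwo$ along this curve at $s=0$ is therefore $\lambda\langle A,AQ\rangle-\lambda\langle B,BQ\rangle=\lambda\|Q\|^2$. At a local minimum it must vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:balanced}, we may assume in both directions that $(A,B)$ is balanced. Taking $W'=W$ in \eqref{eq:lift} forces $(A',B')=(A,B)$, so $\Ltwo(A,B)=\Lnuc(W)$.

($\Leftarrow$) If $(A',B')$ is close enough to $(A,B)$, then $A'B'^\top\in\Mr$ is close to $W$, and \eqref{eq:upper} gives
\[
\Ltwo(A',B')\ge\Lnuc(A'B'^\top)\ge\Lnuc(W)=\Ltwo(A,B).
\]

($\Rightarrow$) Suppose that $(A,B)$ minimizes $\Ltwo$ on the open ball of radius $\rho$ around it. If $W'\in\Mr$ and $\|W-W'\|<\rho^2/\sqrt{8r}$, then the pair $(A',B')$ of \eqref{eq:lift} lies in that ball, so
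\[
\Lnuc(W')=\Ltwo(A',B')\ge\Ltwo(A,B)=\Lnuc(W).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:flow}}

\begin{proof}
The lower bound is \eqref{eq:upper}. Under \eqref{eq:flow}, the matrix $G$ contributes the same term $-A^\top GB-B^\top G^\top A$ to $\tau\frac{d}{dt}(A^\top A)$ and to $\tau\frac{d}{dt}(B^\top B)$. Thus $\tau\dot Q=-2\lambda Q$, and $Q(t)=e^{-2\lambda t/\tau}Q(0)$.

Fix $t$, and pad $A$ and $B$ with zero rows so that both have $d$ rows. This changes none of $Q$, $R(A,B)$ and $\|AB^\top\|_*$. The balanced pairs $(A^\top,A^\top)$ and $(B^\top,B^\top)$ have $d$ columns, so Proposition~\ref{prop:align} gives an orthogonal $O$ with $2\|A^\top-B^\top O\|^2\le\sqrt{8d}\,\|Q\|$. From the SVD $AB^\top=\sum_i s_iu_iv_i^\top$ we get $\Tr(AB^\top O)=\sum_i s_i\,v_i^\top Ou_i\le\|AB^\top\|_*$. Therefore
\[
R(A,B)-\|AB^\top\|_*\le R(A,B)-\Tr(AB^\top O)=\tfrac12\|A^\top-B^\top O\|^2\le\sqrt{d/2}\,\|Q\|.
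\]
Multiplying by $\lambda$ and inserting the formula for $Q(t)$ gives the upper bound.
\end{proof}

\section{On the rank constraint and the remaining parameters}\label{app:variants}

\paragraph{Rank constraint.}
In \citep{kobayashi} the constraint is phrased in terms of the largest rank that $AB^\top$ can attain. For the minimizer itself this must be read as an upper bound, as the case $L=0$, $A=B=0$ shows. One could still restrict the competitors $W'$ to have exactly that rank. For continuous $L$ this gives the same condition, because such matrices are dense in $\Mr$.

\paragraph{Remaining parameters.}
Let the loss be $L(AB^\top,\theta)$, with any penalty on $\theta$ included in $L$. The proof of Lemma~\ref{lem:balanced} applies with $\theta$ held fixed. The pair $(A',B')$ in \eqref{eq:lift} does not depend on the loss, so $\Ltwo(A',B',\theta')=\Lnuc(W',\theta')$ for every $\theta'$. Both displays in Appendix~\ref{app:main} thus hold with $\theta$ attached to the unprimed points and any sufficiently close $\theta'$ attached to the primed ones. This proves Theorem~\ref{th:main} for joint local minima in $(A,B,\theta)$ and $(W,\theta)$. Theorem~\ref{th:flow} also remains valid while $\theta$ is being trained, since its proof uses no property of $G$.

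\end{document}
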